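# Restless bandits with proxy rewards: the minimax cost of arbitrary feedback errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem in which the learner observes one table of rewards and is paid according to another. Both tables are arbitrary. For every prescribed size of the error at each time scale, we determine the minimax regret up to absolute constants. It is $\sqrt{KT}$ plus an additive term that depends on the error only through its sums over blocks of rounds. Errors that cancel over time are therefore cheap, even when they are adversarial and occur in every round. An explicit algorithm attains this rate. If the size of the error is unknown, the additive term grows by the square root of a logarithm, which we show to be necessary. As an application, we find the minimax expected regret of mixing bandits with delays, up to logarithmic factors.

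**Keywords:** multi-armed bandits, proxy rewards, dependent observations, delayed feedback.

## 1. Introduction

Consider a bandit problem with $K$ arms and $T$ rounds. In round $t$ the learner pulls an arm $I_t$ and observes $x_t^{I_t}$. Its actual reward is another number $y_t^{I_t}$, which it never sees. For instance, a shop observes clicks and earns from later purchases. Trends, seasons and time lags may separate the two in every single round, although they roughly agree over long periods. How much does the error $\xi=y-x$ cost?

Zadorozhnyi, Blanchard and Carpentier (2019) use this picture to motivate the pseudo-regret of restless mixing bandits, a model studied earlier by Audiffren and Ralaivola (2015) and Grünewälder and Khaleghi (2019). In their setting $x$ is a stationary process and $y$ is its mean. For a known mixing rate $t^{-\alpha}$ with $\alpha<1/2$, they prove a regret bound of order $\sqrt{KT}+T^{1-\alpha}$ up to logarithms. The cost of dependence is thus *additive*. They also suggest that, under delays, dependent rewards lie between independent and adversarial ones.

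Other kinds of error have their own theories. Bounded martingale noise is free. Corruption is charged $\sum_t\|\xi_t\|_\infty$ (Lykouris et al., 2018; Bar-On and Mansour, 2024), which is linear in $T$ in the example above. A delay $\tau$ costs $\sqrt{\tau T\log K}$ against an adversary (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020).

We show that the additive effect requires neither stationarity nor randomness, and we identify the additive term. Cut time into blocks of length $2^j$, sum the error over each block, and let $v_j$ bound the root of the sum of the squared norms of these block sums. Our main result is that, for every admissible profile $(v_j)$,

$$\text{minimax regret}\ \asymp\ \sqrt{KT}+\sqrt{\log K}\sum_{j:\ 2^j\lesssim T/\log K}v_j .\tag{1}$$

This formula gives $T^{1-\alpha}$ for errors whose averages fade at rate $\alpha$, and $\sqrt{\lambda T}$ for the profile of a time shift by $\lambda$. Standard algorithms do not attain it. With two arms and full information, Hedge has regret of order at least $T^{2/3}$ for every fixed learning rate, on a class where (1) is $\sqrt T$.

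Section 2 sets up the problem. Section 3 presents the algorithm and its upper bounds, and Section 4 the lower bounds. Section 5 compares them with earlier work and treats dependent rewards with delays. Proofs are in the appendix.

## 2. Setting and preliminaries

Rounds are numbered $0,\dots,T-1$, where $T=2^J\ge K\ge2$. The upper bounds extend to other horizons by appending rounds with constant rewards. We write $H=\log K$, and $c,C$ denote positive absolute constants.

Two tables $x,y\in[0,1]^{T\times K}$ are fixed before the game. In round $t$ the learner chooses $I_t\in[K]$, possibly at random. It observes $x_t^{I_t}$ at the end of round $t+\tau$. The delay $\tau$ is zero unless stated otherwise. The regret is

$$R(x,y)=\max_{k\in[K]}\sum_t y_t^k-\mathbb E\sum_t y_t^{I_t}.$$

### 2.1 Different notions of regret

The case $y=x$ is the adversarial bandit problem. Random restless rewards $X_t\in[0,1]^K$ with mean $\mu$ are covered by conditioning on the whole trajectory and taking $x_t=X_t$. Then $\mathbb E R(x,y)$ bounds

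- the expected regret, if $y_t=X_t$;
- the regret for rewards realized $\lambda$ rounds later, if $y_t=X_{t+\lambda}$;
- the pseudo-regret, if $y_t=\mu$.

These are the three notions discussed by Zadorozhnyi et al. (2019). The learner never sees $y$, so a bound that holds for all $y$ controls all three in the same run.

### 2.2 Size of the error

Let $\mathcal D_j$ be the partition of the rounds into the blocks $[i2^j,(i+1)2^j)$, and write $\xi(B)=\sum_{t\in B}\xi_t\in\mathbb R^K$. Let $m$ be the largest power of two with $m\le\log_2K$, and put $J_*=J-\log_2m$. Note that $m\log 2\le H\le 2m\log2$.

**Definition 1.** For $0\le j\le J$, let

$$V_j(\xi)=\Big(\sum_{B\in\mathcal D_j}\|\xi(B)\|_\infty^2\Big)^{1/2},\qquad U(\xi)=\sqrt m\sum_{j=0}^{J_*}V_j(\xi).$$

A *profile* is a nonnegative sequence $v=(v_0,\dots,v_J)$. The class $\mathcal E(v)$ consists of all pairs $(x,y)$ with $V_j(y-x)\le v_j$ for every $j$. The profile is *admissible* if $v_0\le\sqrt T$ and $v_{j+1}\le\sqrt2\,v_j$ for all $j<J$.

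The sequence $V_j(y-x)$ is always admissible. Hence any profile can be lowered to an admissible one without changing $\mathcal E(v)$.

**Examples.**

1. *Corruption.* We always have $V_j\le\sum_t\|\xi_t\|_\infty$.
2. *Lags and seasons.* Suppose that $\|\xi(B)\|_\infty\le\lambda$ for every interval $B$. This holds for a time shift by $\lambda$, and for a bias of period $\lambda$ and mean zero. Then $V_j\le\sqrt{T/2^j}\min(2^j,\lambda)$, so $U\le C\sqrt{\lambda T\log K}$.
3. *Fading errors.* If $\|\xi(B)\|_\infty\le|B|^{1-\alpha}$ for all blocks, then $V_j\le\sqrt T\,2^{j(1/2-\alpha)}$.

### 2.3 Concentration toolbox

This subsection is needed only in Section 5. Call a process $(X_t)_{t\in\mathbb Z}$ in $[0,1]^K$ *$\Phi$-mixing* if each arm is strictly stationary and

$$\big|\mathbb E[X^k_{t+s}\mid X^k_u,\ u\le t]-\mu_k\big|\le\Phi(s)\quad\text{a.s. for all }s\ge1 .$$

This is the mixingale condition used by Zadorozhnyi et al. (2019). The dependence between arms is unrestricted.

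**Proposition 2** (Peligrad, Utev and Wu, 2007, Proposition 2). *Let $(Z_t)$ be stationary, bounded and centered. Put $S_n=Z_1+\dots+Z_n$ and $\delta_n=\sum_{i\le n}i^{-3/2}\|\mathbb E[S_i\mid Z_u,u\le0]\|_\infty$. Then, for $z\ge0$,*

$$\mathbb P(|S_n|\ge z)\le4\sqrt e\,\exp\Big(-\frac{z^2}{2n(\|Z_1\|_\infty+80\delta_n)^2}\Big).$$

Let $M(n)=1+\sum_{s\le n}\Phi(s)/\sqrt s$. Each arm of a $\Phi$-mixing process has $\delta_n\le3M(n)$. A union bound over the arms gives, for every interval $W$ of $n$ rounds,

$$\mathbb E\Big\|\sum_{t\in W}(X_t-\mu)\Big\|_\infty^2\le C\,n\,M(n)^2\log K.\tag{2}$$

## 3. Main algorithm and regret upper bounds

An error that cancels over a block is harmless unless the learner changes its distribution during that block. However, a learner with small regret has to move. Our algorithm earns a surplus on the observed rewards whenever it moves, at whatever time scale, and this surplus pays for the error.

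On the simplex over $[K]$, define

$$\Gamma(w)=2-2\sum_k\sqrt{w_k},\qquad \Psi(w)=H+\sum_kw_k\log w_k,\qquad \Psi_z(w)=H+\sum_kw_k\log z_k .$$

The affine function $\Psi_z$ is the tangent of $\Psi$ at $z$, and $\Psi(w)-\Psi_z(w)=\mathrm{KL}(w,z)$. The Hellinger distance $d(w,z)=\|\sqrt w-\sqrt z\|_2$ satisfies

$$d^2(w,z)\le\min\{2,\mathrm{KL}(w,z)\},\qquad\|w-z\|_1\le2d(w,z).$$

The algorithm follows the regularized leader, with one copy of $\Psi$ for each scale. The copy of scale $j$ is active only at multiples of $2^j$. In between, it is frozen to its latest tangent. Write $[t]_j=2^j\lfloor t/2^j\rfloor$.

> **Algorithm 1 (Frozen-Tangent FTRL)**
>
> **Input:** $K$, $T$, and a rule for the weights $\gamma_{j,i}$. Set $\beta_t=8\sqrt{t+1}$.
>
> For $t=0,\dots,T-1$:
>
> 1. Once $g_0,\dots,g_{t-1}$ are available, let $w_t$ minimize over the simplex
> $$F_t(w)=\sum_{s<t}\langle g_s,w\rangle+\beta_t\Gamma(w)+\sum_{j=0}^{J-1}\gamma_{j,\lfloor t/2^j\rfloor}\Psi_{j,t}(w).$$
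> Here $\Psi_{j,t}=\Psi$ if $2^j$ divides $t$. Otherwise $\Psi_{j,t}=\Psi_z$ with $z=w_{[t]_j}$.
> 2. In round $t$, draw $I_t$ from $p_t=w_{t-\tau}$, where $w_s=w_0$ for $s<0$.
> 3. When the observation arrives, set
> $$g_t=\frac{1-x_t^{I_t}}{\max\{p_{t,I_t},\,w_{t,I_t}/2\}}\,e_{I_t}.$$

Each step is one separable convex minimization. For $\tau=0$, the vector $g_t$ is the usual importance-weighted loss. We measure the movement at scale $j$ by

$$a_{j,i}=d^2\big(w_{i2^j},w_{(i-1)2^j}\big),\qquad Q_j=\sum_{i=1}^{n_j}a_{j,i},\qquad Q=\max_{j<J}Q_j,$$

where $n_j=T/2^j-1$.

**Proposition 3.** *Suppose that the weights $\gamma_{j,i}$ are nonnegative, nondecreasing in $i$, and determined by the iterates $w_s$ with $s<i2^j$. For every table $x$, every delay $0\le\tau\le T$ and every arm $k$,*

$$\mathbb E\sum_t\langle x_t,e_k-w_t\rangle\le\mathbb E\Big[19\sum_t\sum_{l\ne k}\sqrt{\frac{w_{t,l}}{t+1}}+128\,\tau Q+\Pi\Big],$$

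*where*

$$\Pi=\sum_{j<J}\Big(H\gamma_{j,n_j}-\sum_{i=1}^{n_j}\gamma_{j,i-1}a_{j,i}\Big).$$

The first term in the bracket is at most $38\sqrt{KT}$. The negative part of $\Pi$ is the surplus described above.

### 3.1 Known error profile

**Theorem 4.** *Given a profile $v$, run Algorithm 1 with $\gamma_{j,i}=v_j/\sqrt H$ for $j<J_*$ and $\gamma_{j,i}=0$ otherwise. For all $(x,y)\in\mathcal E(v)$,*

$$R(x,y)\le38\sqrt{KT}+3\sqrt m\sum_{j=0}^{J_*}v_j.$$

### 3.2 Unknown error profile

The error is never observed, so its size cannot be estimated. We let each weight grow with the algorithm's own movement instead. For a parameter $\kappa\ge1$, set

$$\gamma_{j,i}=\frac{\kappa}{JH}\exp\Big(\frac1{8H}\sum_{1\le l<i}a_{j,l}\Big).\tag{3}$$

When there is a delay, we define the error by $\xi_t=y_{t+\tau}-x_t$ for $t<T-\tau$, and $\xi_t=0$ afterwards.

**Theorem 5 (Problem-independent bound).** *For all $x,y$ and $0\le\tau\le T$, Algorithm 1 with the weights (3) satisfies*

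$$R(x,y)\le C\Big[\sqrt{KT}+\kappa+U(\xi)\sqrt{\log\Big(e+\frac{J\,U(\xi)}{\kappa}\Big)}+\tau\log K\log T\Big].$$

With $\kappa=1$ and $\tau=0$, a single algorithm is thus within a factor $C\sqrt{\log T}$ of (1) for all profiles at once. The same algorithm exploits gaps in the true rewards. Let

$$\rho_j=2^{-j}\max_{B\in\mathcal D_j}\|\xi(B)\|_\infty$$

be the largest average error at scale $j$.

**Theorem 6 (Problem-dependent bound).** *Let $\tau=0$. Suppose that an arm $\star$ satisfies $y_t^\star-y_t^k\ge\Delta_k>0$ for all $t$ and all $k\neq\star$, and put $\Delta=\min_{k\ne\star}\Delta_k$. Algorithm 1 with the weights (3) satisfies*

$$R(x,y)\le C\Big[\kappa+\sum_{k\ne\star}\frac{\log T}{\Delta_k}+\frac{\log K\log T}{\Delta}\Big(\sum_{j\le J:\ \rho_j>\Delta/8}2^{j/2}\rho_j\Big)^2\Big].$$

Only the scales at which the average error exceeds $\Delta/8$ contribute. The regret can therefore be logarithmic although the total corruption is linear in $T$.

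**Remark 7 (Other feedback models).** Suppose that for every $w$ and $\varepsilon\in(0,1/2]$, sampling from $(1-\varepsilon)w+\varepsilon\pi$, with $\pi$ fixed, yields an unbiased loss estimate $g$ such that $g\ge-D/\varepsilon$ and $\mathbb E\sum_kw_kg_k^2\le2D$. This holds for $K$ experts advising on $D$ actions (Auer et al., 2002). It also holds when $x_t$ is linear in $D$ features (Bubeck et al., 2012).

Take $\Gamma=\Psi-H$, $\beta_t=\beta=\sqrt{DT/H}$ and $\varepsilon=D/\beta$. (If $\varepsilon>1/2$, the conclusion below is trivial.) Inequality (6) of the appendix is unchanged, and the usual bound for exponential weights gives $s_t\le\beta^{-1}\sum_kw_{t,k}g_{t,k}^2$ there. Exploration costs at most $\varepsilon T$. For $\tau=0$, Theorems 4 and 5 thus hold with $C\sqrt{DT\log K}$ in place of $\sqrt{KT}$, and only $T\ge\log_2K$ is needed.

## 4. Lower bounds for regret with proxy rewards

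The first result matches Theorem 4 for each individual profile. In particular, the costs of the different scales add up.

**Theorem 8.** *For every admissible profile $v$ and every strategy,*

$$\sup_{(x,y)\in\mathcal E(v)}R(x,y)\ge c\Big(\sqrt{KT}+\sqrt m\sum_{j=0}^{J_*}v_j\Big).$$

Theorems 4 and 8 together prove (1). The next result shows that the extra factor in Theorem 5 cannot be removed.

**Theorem 9 (Price of adaptation).** *Suppose that a strategy satisfies $R(x,x)\le R_0$ for all $x$, where $R_0\ge\sqrt{KT}$. Let $u\ge80R_0$ satisfy $u\sqrt{\log(u/R_0)}\le T$. Then there is a pair $(x,y)$ with*

$$U(y-x)\le u\qquad\text{and}\qquad R(x,y)\ge\frac u{64}\sqrt{\log(u/R_0)}.$$

Take $R_0\asymp\sqrt{KT}$, and $\kappa=\sqrt{KT}$ in Theorem 5. The two bounds then agree up to constants for all such $u$ with $u\ge C\sqrt{KT}\log T$.

Finally, cumulative rewards alone do not suffice. Consider two arms with full information. Call a strategy *cumulative* if its probability of playing arm 1 in round $t$ is a fixed function of $\sum_{s<t}(x_s^1-x_s^2)$. The function may depend on $T$. This covers Hedge, and following the regularized or perturbed leader, with any fixed learning rate.

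**Proposition 10.** *Let $K=2$ and $T\ge64$. For every cumulative strategy there is a pair with $U(y-x)\le4\sqrt T$ and $R(x,y)\ge T^{2/3}/64$.*

## 5. Discussion

### 5.1 Scenarios in which the error is free

By (1), an admissible profile leaves the order of the minimax regret unchanged exactly when $\sum_{j\le J_*}v_j=O(\sqrt{KT/\log K})$. Summing the profile of Example 3 gives the following.

**Corollary 11.** *Let $v_j=\sqrt T\,2^{j(1/2-\alpha)}$ with $\alpha>0$. Up to constants depending on $\alpha$, the minimax regret over $\mathcal E(v)$ is*

$$\begin{cases}\sqrt{KT}+T^{1-\alpha}(\log K)^\alpha,&\alpha<1/2,\\ \sqrt{KT}+\sqrt{T\log K}\,\log T,&\alpha=1/2,\\ \sqrt{KT},&\alpha>1/2.\end{cases}$$

The slow and fast regimes of mixing bandits thus reappear, with the same threshold $1/2$, when both the true rewards and the errors are adversarial.

### 5.2 Comparison to known results

For a mixing process with $\Phi(s)=s^{-\alpha}$, $\alpha<1/2$, take $y_t=\mu$. Proposition 2 and a union bound give $\rho_j\le C_\alpha2^{-\alpha j}\sqrt{\log T}$ for all $j$, with probability at least $1-1/T$. If the best arm is unique, Theorem 6 with $\kappa=1$ bounds the pseudo-regret by

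$$C\sum_{k\neq\star}\frac{\log T}{\Delta_k}+C_\alpha\,\Delta^{1-1/\alpha}(\log T)^{1+1/(2\alpha)}\log K .$$

The second term exceeds that of Zadorozhnyi et al. (2019) by a factor $\log K\log T$. In exchange, $\alpha$ need not be known. Their analysis, like the later work on linear bandits with mixing noise (Khaleghi, 2024; Abélès et al., 2025), requires a fixed mean and a stochastic error.

Agarwal and Duchi (2013) pass from regret to long-run performance through the one-step stability of an algorithm. For standard step sizes this gives $\min_s\{s\sqrt T+T\Phi(s)\}$, which is polynomially above $\sqrt T$ for every polynomial mixing rate. For adversarial true rewards, Resler and Mansour (2019) treat independent noise. Bar-On and Mansour (2024) unify delay and corruption, and Zhang and Cutkosky (2025) treat corrupted gradients. In both, corruption is charged round by round. We know of no earlier minimax characterization in terms of how adversarial errors cancel.

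Several ingredients are borrowed.

- The regularizer $\Gamma$ and the self-bounding argument come from Audibert and Bubeck (2009) and Zimmert and Seldin (2021). Zimmert and Seldin (2020) combine $\Gamma$ with an entropy to handle delays.
- The maximum in $g_t$ is a variant of the estimator of Jin et al. (2022).
- Van der Hoeven et al. (2022) absorb feedback errors with negative regret terms, which in their case come from curvature of the losses.
- With a single scale, our update resembles the Lookahead optimizer (Zhang et al., 2019).
- The chaining is that of Rademacher and Menshov, and $U$ is a pathwise analogue of the sum $\delta_n$ in Proposition 2.
- The form of the price in Theorem 9 is familiar from comparator-adaptive learning (McMahan and Orabona, 2014).

A guiding heuristic was that the probabilities of Thompson sampling form a martingale (Russo and Van Roy, 2016), and so move little at every scale.

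### 5.3 Dependent setting with delays

Let $X$ be $\Phi$-mixing. Suppose that observations arrive with delay $\tau$ and that rewards are realized with lag $\lambda$. Define

$$R_{\tau,\lambda}=T\max_k\mu_k-\mathbb E\sum_tX_{t+\lambda}^{I_t},\qquad h=\min\{1+\tau+\lambda,\ T\}.$$

For $\lambda=\infty$ we read $X_{t+\lambda}$ as $\mu$, which gives the pseudo-regret.

**Theorem 12.** *Let $0\le\tau\le T$. Algorithm 1 with the weights (3) and $\kappa=1$ satisfies, for every $\Phi$ and every $\lambda$,*

$$R_{\tau,\lambda}\le C\Big[\sqrt{KT}+\tau\log K\log T+\sqrt T\,M(h)\log K\,(\log T)^{3/2}\Big].$$

*Conversely, let $\Phi(s)=s^{-\alpha}$ with $\alpha>0$. For every $\lambda$ and every strategy, some $\Phi$-mixing process has*

$$R_{\tau,\lambda}\ge c\big(\sqrt{KT}+\tau+\sqrt T\,h^{1/2-\alpha}\big).$$

For $\alpha\le1/2$, the minimax expected regret under a delay $\tau\geq1$ is therefore, up to logarithms,

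$$\sqrt{KT}+\tau+\sqrt T\,\tau^{1/2-\alpha}.$$

The cost of the delay passes continuously from the adversarial $\sqrt{\tau T}$ as $\alpha\to0$ to the independent-case $\tau$ at $\alpha=1/2$. This identifies the intermediate regime suggested by Zadorozhnyi et al. (2019), whose bound contains the term $T\tau^{-\alpha}$. For example, take $K$ fixed, $\alpha=1/4$ and $\tau=\sqrt T$. Their bound is $T^{7/8}$, the adversarial bound is $T^{3/4}$, and the true rate is $T^{5/8}$.

## 6. Conclusions

The cost of learning from a proxy is additive, and it is determined by the block sums of the error. We found this cost up to constants for every error profile, together with the price of not knowing the profile. One algorithm then covers dependence, lags, delays and corruption. The logarithmic factors in Theorem 12 are not optimized, and we do not claim that Theorem 6 is optimal for every profile.

## Appendix A. Proofs of the results

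### A.1 Two chaining inequalities

**Lemma 13.** *For every sequence $\xi$, every arm $k$ and every integer $1\le h\le T$,*

$$\sum_t\langle\xi_t,e_k-w_t\rangle\le2\sum_{j<J_*}V_j(\xi)\sqrt{Q_j}+2\sqrt m\,V_{J_*}(\xi),\tag{4}$$

$$\sum_td^2(w_t,w_{t-h})\le64\,hQ.\tag{5}$$

*Proof.* Write

$$e_k-w_t=\big(e_k-w_{[t]_{J_*}}\big)+\sum_{j<J_*}\big(w_{[t]_{j+1}}-w_{[t]_j}\big).$$

The first term is constant on each of the $m$ blocks of $\mathcal D_{J_*}$ and has $\ell_1$ norm at most 2. The term of index $j$ is constant on each block $[i2^j,(i+1)2^j)$. It vanishes for even $i$ and has $\ell_1$ norm at most $2\sqrt{a_{j,i}}$ for odd $i$. Summing block by block and applying the Cauchy–Schwarz inequality gives (4).

For (5), choose $r\le J$ with $h\le2^r<2h$, and pass from $t$ to $t-h$ through $[t]_r$ and $[t-h]_r$. By the triangle and Minkowski inequalities,

$$\Big(\sum_td^2(w_t,w_{[t]_r})\Big)^{1/2}\le\sum_{j<r}\sqrt{2^jQ_j}\le3.5\sqrt{hQ}.$$

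The same bound holds with $t-h$ in place of $t$, since negative times contribute zero. The times $[t]_r$ and $[t-h]_r$ are equal or are consecutive multiples of $2^r$. Each consecutive pair occurs for at most $h$ values of $t$, so $\sum_td^2(w_{[t]_r},w_{[t-h]_r})\le hQ$. The three parts add up to at most $8\sqrt{hQ}$. ∎

### A.2 Proof of Proposition 3

**Step 1: a pathwise inequality.** Since $\Gamma$ has infinite slope at the boundary, $w_t$ lies in the relative interior of the simplex. The Bregman divergence of $\Gamma$ is

$$D_\Gamma(w,z)=\sum_l\frac{(\sqrt{w_l}-\sqrt{z_l})^2}{\sqrt{z_l}}.$$

Put $f_t=F_t(w_t)$ and $s_t=\max_w\{\langle g_t,w_t-w\rangle-\beta_tD_\Gamma(w,w_t)\}$.

Let $\bar F_t$ be obtained from $F_t$ by replacing every active copy of $\Psi$ by $\Psi_{w_t}$. On the simplex, $\bar F_t$ and $F_t$ have the same value and the same derivative at $w_t$, and this derivative is zero. Since $\bar F_t-\beta_t\Gamma$ is affine, we get $\bar F_t(w)=f_t+\beta_tD_\Gamma(w,w_t)$. Hence, for all $w$,

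$$\bar F_t(w)+\langle g_t,w\rangle\ge f_t+\langle g_t,w_t\rangle-s_t.\tag{$*$}$$

Now compare $F_{t+1}$ with $\bar F_t$. If $2^j$ does not divide $t+1$, their terms of scale $j$ coincide. If $t+1=i2^j$, put $z=w_{(i-1)2^j}$. Since $\Psi\ge0$ and the weights are nondecreasing, the terms of scale $j$ differ by

$$\gamma_{j,i}\Psi(w)-\gamma_{j,i-1}\Psi_z(w)\ge\gamma_{j,i-1}\mathrm{KL}(w,z)\ge\gamma_{j,i-1}d^2(w,z).$$

Evaluating at $w=w_{t+1}$ and using $(*)$, we obtain for $t\le T-2$

$$f_{t+1}\ge f_t+\langle g_t,w_t\rangle-s_t+(\beta_{t+1}-\beta_t)\Gamma(w_{t+1})+\sum_{(j,i):\ i2^j=t+1}\gamma_{j,i-1}a_{j,i}.$$

Also $f_0\ge\beta_0\Gamma(w_0)$. Finally, apply $(*)$ with $t=T-1$ and $w=e_k$. Since $\Gamma(e_k)=0$ and $\Psi_z(e_k)\le H$, its left side is at most $\sum_t\langle g_t,e_k\rangle+H\sum_j\gamma_{j,n_j}$. Adding these inequalities, with $\beta_{-1}=0$, gives

$$\sum_t\langle g_t,w_t-e_k\rangle\le\sum_t\Big(s_t+(\beta_t-\beta_{t-1})|\Gamma(w_t)|\Big)+\Pi.\tag{6}$$

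**Step 2: the sum on the right.** Let $\Sigma_t=\sum_{l\ne k}\sqrt{w_{t,l}}$. We have $|\Gamma(w_t)|\le2\Sigma_t$ and $\beta_t-\beta_{t-1}\le8/\sqrt{t+1}$.

Let $\mathbb E_t$ denote expectation given $I_0,\dots,I_{t-1}$. These actions determine both $w_t$ and $p_t$. Suppose that $I_t=i$, and write $g_t=\hat\ell_ie_i$ and $\delta_l=\sqrt{w_l}-\sqrt{w_{t,l}}$, so that $w_l-w_{t,l}=2\sqrt{w_{t,l}}\,\delta_l+\delta_l^2$. Keeping only coordinate $i$ of $D_\Gamma$,

$$s_t\le\max_{\delta}\Big\{-2\hat\ell_i\sqrt{w_{t,i}}\,\delta-\frac{\beta_t\delta^2}{\sqrt{w_{t,i}}}\Big\}=\frac{\hat\ell_i^2w_{t,i}^{3/2}}{\beta_t}.$$

Since $\hat\ell_i^2\le2/(p_{t,i}w_{t,i})$, the event $\{I_t=i\}$ contributes at most $2\sqrt{w_{t,i}}/\beta_t$ to $\mathbb E_ts_t$. If $w_{t,k}<1/2$, then $\sqrt{w_{t,k}}\le\Sigma_t$, and so $\mathbb E_ts_t\le4\Sigma_t/\beta_t$.

If $w_{t,k}\ge1/2$, we treat the event $\{I_t=k\}$ differently. In that case $\hat\ell_k\le4\le\beta_t/2$. Using $w_{t,k}-w_k=\sum_{l\ne k}(w_l-w_{t,l})$, we get

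$$s_t\le\sum_{l\ne k}\max_\delta\Big\{2\hat\ell_k\sqrt{w_{t,l}}\,\delta-\frac{\beta_t\delta^2}{2\sqrt{w_{t,l}}}\Big\}=\sum_{l\ne k}\frac{2\hat\ell_k^2w_{t,l}^{3/2}}{\beta_t}\le\frac{16\Sigma_t}{\beta_t}.$$

In both cases $\mathbb E_ts_t\le18\Sigma_t/\beta_t$. The summand of index $t$ in (6) therefore has conditional mean at most $19\Sigma_t/\sqrt{t+1}$.

**Step 3: the bias.** We have $\mathbb E_tg_{t,l}=(1-x_t^l)\min\{1,2p_{t,l}/w_{t,l}\}$. Hence

$$\langle x_t,e_k-w_t\rangle\le\mathbb E_t\langle g_t,w_t-e_k\rangle+\sum_l(w_{t,l}-2p_{t,l})_+ .$$

Since $a^2-2b^2\le2(a-b)^2$, the last sum is at most $2d^2(w_t,p_t)$. By (5), its total over $t$ is at most $128\tau Q$. Taking expectations in (6) completes the proof. ∎

### A.3 Proof of Theorem 4

Let $k$ be a best arm for $y$. Then $R(x,y)=\mathbb E\sum_t\langle x_t+\xi_t,e_k-w_t\rangle$. For the chosen weights, $\Pi=\sum_{j<J_*}v_j(\sqrt H-Q_j/\sqrt H)$. Add Proposition 3 and (4), and use $2\sqrt{Q_j}\le\sqrt H+Q_j/\sqrt H$. The terms in $Q_j$ cancel, leaving

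$$R(x,y)\le38\sqrt{KT}+2\sqrt H\sum_{j<J_*}v_j+2\sqrt m\,v_{J_*}.$$

Finally, $2\sqrt H\le3\sqrt m$. ∎

### A.4 Proof of Theorem 5

Fix $j$, and put $E_i=\exp\big(\frac1{8H}\sum_{1\le l\le i}a_{j,l}\big)$, with $E_{-1}=E_0=1$. Then $\gamma_{j,i}=\frac\kappa{JH}E_{i-1}$. Since $a_{j,l}\le2\le4H$, we have $E_{i-2}\ge E_i/e$. Also $E_i-E_{i-1}\le E_ia_{j,i}/(8H)$. As $8/e>2$,

$$\gamma_{j,i-1}a_{j,i}\ge\frac{2\kappa}J(E_i-E_{i-1}).$$

Together with $H\gamma_{j,n_j}\le\frac\kappa JE_{n_j}$, this bounds the term of index $j$ in $\Pi$ by $\frac\kappa J(2-E_{n_j})$. Writing $q=Q/(8H)$, we conclude that

$$\Pi\le2\kappa-\frac\kappa Je^q.\tag{7}$$

For $A,q\ge0$ and $b>0$,

$$A\sqrt q-be^q\le A\sqrt{2\log(e+A/b)},\qquad Aq-be^q\le A\log(e+A/b).\tag{8}$$

For the first inequality, note that $q>2\log(e+A/b)$ implies $be^q\ge Ae^{q/2}\ge A\sqrt q$. The second follows by maximizing over $q$.

Let $k$ be a best arm for $y$. Shifting time by $\tau$, and bounding each of the $2\tau$ boundary terms by 1, gives

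$$R(x,y)=\mathbb E\sum_t\langle y_t,e_k-w_{t-\tau}\rangle\le2\tau+\mathbb E\sum_t\langle x_t+\xi_t,e_k-w_t\rangle.$$

Since $2\sqrt{8H}\le7\sqrt m$, the right side of (4) is at most $(7\sqrt q+2)U(\xi)$. Proposition 3 and (7) now yield

$$R(x,y)\le38\sqrt{KT}+2\tau+2\kappa+2U(\xi)+\mathbb E\Big[7U(\xi)\sqrt q+1024\,\tau Hq-\frac\kappa Je^q\Big].$$

Apply both parts of (8) with $b=\kappa/(2J)$. The logarithm in the delay term is at most $C\log T$, because $\kappa\ge1$ and $\tau,K\le T$. ∎

### A.5 Proof of Theorem 6

Let $S=\sum_{j:\rho_j>\Delta/8}2^{j/2}\rho_j$, and set

$$N=\sum_t(1-w_{t,\star}),\qquad G=\sum_t\sum_{k\ne\star}\Delta_kw_{t,k}.$$

Then $\Delta N\le G$ and $\mathbb EG\le R(x,y)$.

Let $z_B$ be the average of $e_\star-w_t$ over the block $B$, and put $Z_j=\sum_{B\in\mathcal D_j}\langle\xi(B),z_B\rangle$. We need to bound $Z_0=\sum_t\langle\xi_t,e_\star-w_t\rangle$.

Let $r$ be the first level with $\rho_r\le\Delta/8$, or $r=J$ if there is none. We have $Z_r\le2\rho_rN$. In the first case this is at most $\Delta N/4$. In the second it is at most $2\rho_JT\le16S^2/\Delta$.

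Let $j<r$. Two sibling blocks $B,B'\in\mathcal D_j$, with $B$ first, contribute to $Z_j-Z_{j+1}$ the amount

$$\tfrac12\langle\xi(B)-\xi(B'),z_B-z_{B'}\rangle\le\rho_j\sum_{t\in B'}\|w_t-w_{t-2^j}\|_1.$$

For any two distributions $w,w'$,

$$\|w-w'\|_1\le2\sum_{k\ne\star}|w_k-w'_k|\le2d(w,w')\sqrt{2(1-w_\star)+2(1-w'_\star)}.$$

Each round belongs to exactly one of the pairs $(t-2^j,t)$ above. The Cauchy–Schwarz inequality and (5) thus give $Z_j-Z_{j+1}\le\rho_j\sqrt{512\cdot2^jQN}$. Summing over $j<r$,

$$Z_0\le\frac{\Delta N}4+\frac{16S^2}\Delta+S\sqrt{512\,QN}\le\frac G2+\frac{16S^2}\Delta+Aq,$$

where $A=4096HS^2/\Delta$ and $q=Q/(8H)$. Moreover,

$$19\sum_t\sum_{k\ne\star}\sqrt{\frac{w_{t,k}}{t+1}}\le\frac G4+361\sum_{k\ne\star}\frac{1+\log T}{\Delta_k}.$$

Combining these bounds with Proposition 3, (7) and (8), we get

$$R(x,y)\le\frac34R(x,y)+361\sum_{k\ne\star}\frac{1+\log T}{\Delta_k}+2\kappa+\frac{16S^2}\Delta+A\log(e+AJ).$$

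If $A\le T$, the last logarithm is at most $C\log T$, and the claim follows. If $A>T$, it follows from $R(x,y)\le T$. ∎

### A.6 Proof of Theorem 8

**An encoding.** We use the standard device of identifying arms with sign patterns. Since $2^m\le K$, there is a surjection $\chi:[K]\to\{-1,1\}^m$. Give each round a label $l(t)\in[m]$. For scalar sequences $\tilde x,\tilde y$ in $[-1,1]$, set

$$x_t^k=\tfrac12\big(1+\chi_{l(t)}(k)\tilde x_t\big),\qquad y_t^k=\tfrac12\big(1+\chi_{l(t)}(k)\tilde y_t\big).$$

Then

$$2R(x,y)=\sum_{l=1}^m\Big|\sum_{t:\,l(t)=l}\tilde y_t\Big|-\mathbb E\sum_t\chi_{l(t)}(I_t)\tilde y_t.\tag{9}$$

If all rounds of a block $B$ have the same label, then $\|\xi(B)\|_\infty=\frac12|\sum_{t\in B}(\tilde y_t-\tilde x_t)|$.

**Construction.** At every scale, a reward is paid at the start of a block and displayed only at its end. All scales are driven by the same coin flips, so that their contributions add up.

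Give the $m$ blocks of $\mathcal D_{J_*}$ distinct labels, and let $n=T/m$ be their length. Put $\nu_j=v_j/\sqrt{2^jT}$ for $j\le J_*$, and $\nu_{J_*+1}=0$. By admissibility, $1\ge\nu_0\ge\nu_1\ge\cdots$. Let $b_j=\nu_j-\nu_{j+1}$.

Draw independent uniform signs $\epsilon_t$. For $2\le j\le J_*$ and $B\in\mathcal D_j$, let $\sigma_B\in\{-1,0,1\}$ be the sign of the sum of the $\epsilon_t$ over the middle half of $B$. Define

$$\tilde y_t=\sum_{j=2}^{J_*}b_j\sum_{B\in\mathcal D_j}\sigma_B\mathbf 1\{t\in\text{first quarter of }B\},$$

$$\tilde x_t=\sum_{j=2}^{J_*}b_j\sum_{B\in\mathcal D_j}\sigma_B\mathbf 1\{t\in\text{last quarter of }B\}.$$

Both sequences lie in $[-1,1]$.

On a block of $\mathcal D_i$, the contributions of the levels $j\le i$ to $\tilde y-\tilde x$ sum to zero. So $V_i=0$ for $i\ge J_*$. For $i<J_*$, the remaining levels contribute at most $\sum_{j>i}b_j\le\nu_i$ per round, so $V_i\le\sqrt{T/2^i}\,2^i\nu_i=v_i$. Thus $(x,y)\in\mathcal E(v)$ for every realization of the signs.

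**The learner gains nothing.** The action $I_t$ depends only on the signs before time $t$ and on the learner's own randomness. The variable $\tilde y_t$ is a centered function of the signs after time $t$. So the last term of (9) has mean zero, and the average regret is $\frac m2\mathbb E|Y|$, where $Y=\sum_{t<n}\tilde y_t$.

**The best arm gains at all scales.** We have $Y=\sum_jb_j2^{j-2}\sum_B\sigma_B$, where $B$ runs over the $n/2^j$ blocks of $\mathcal D_j$ inside $[0,n)$. Within a level, the $\sigma_B$ are independent and centered. Hence

$$\|Y\|_{L^2}\le A:=\frac{\sqrt n}4\sum_{j=2}^{J_*}2^{j/2}b_j.$$

Let $Z=n^{-1/2}\sum_{t<n}\epsilon_t$. Khintchine's inequality states that $\mathbb E|\epsilon_1+\dots+\epsilon_p|\ge\sqrt{p/2}$. With $p=2^{j-1}$ it gives $\mathbb E[Z\sigma_B]\ge2^{j/2}/(2\sqrt n)$, and so $\mathbb E[ZY]\ge A/2$. By Hölder's inequality and $\mathbb EZ^4\le3$,

$$A/2\le(\mathbb EZ^4)^{1/4}(\mathbb E|Y|)^{1/2}(\mathbb EY^2)^{1/4}\le3^{1/4}(A\,\mathbb E|Y|)^{1/2}.$$

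Therefore $\mathbb E|Y|\ge A/(4\sqrt3)$. Summation by parts gives

$$\sum_{j=2}^{J_*}2^{j/2}b_j\ge(1-2^{-1/2})\,T^{-1/2}\sum_{j=2}^{J_*}v_j.$$

Consequently, some realization has $R(x,y)\ge\frac1{200}\sqrt m\sum_{j=2}^{J_*}v_j$.

The class $\mathcal E(v)$ also contains all pairs with $y=x$. On these, every strategy has worst-case regret at least $c\sqrt{KT}$, by the construction with i.i.d. Bernoulli arms of Auer et al. (2002, Section 5). Since $\sqrt m(v_0+v_1)\le3\sqrt{KT}$, the two lower bounds together prove the theorem. ∎

### A.7 Proof of Theorem 9

Let $n$ be the largest power of two with $5\sqrt n\,16^nR_0\le u$. It exists because $u\ge80R_0$, and it satisfies $n\le\log(u/R_0)\le10n$. Put

$$L=\frac T{2nm},\qquad z_i=\frac{16^iR_0}m\quad(1\le i\le n),\qquad b=\frac{2u}{5m\sqrt n}.$$

The hypotheses give $1\le2z_n\le b\le L$. In particular, the power of two $L$ is an integer.

Split time into $n$ phases, and each phase into $m$ cells of length $2L$. Cell $(i,l)$ has label $l$ and an independent uniform sign $\sigma_{il}$. Use the encoding of A.6 with

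$$(\tilde x_t,\tilde y_t)=\frac{\sigma_{il}}L\times\begin{cases}(0,\ b)&\text{on the first half of the cell},\\(z_i,\ z_i-b)&\text{on the second half}.\end{cases}$$

The error has norm $b/(2L)$ in every round and sums to zero over each cell. Hence

$$U(y-x)\le\sqrt m\sum_{j:\,2^j\le L}\frac b{2L}\sqrt{2^jT}\le\tfrac52\,mb\sqrt n=u.$$

Let $\theta_i$ be the expected average of $\sigma_{il}\chi_l(I_t)$ over the second halves of the cells of phase $i$. Apply the guarantee $R(x',x')\le R_0$ to the table $x'$ that equals $x$ up to the end of phase $i$ and equals $1/2$ afterwards. Since $z_1+\dots+z_{i-1}\le z_i/15$, averaging (9) over the signs gives

$$2R_0\ge mz_i\big(1-\tfrac1{15}\big)-mz_i\big(\theta_i+\tfrac1{15}\big).$$

As $mz_i\ge16R_0$, this forces $\theta_i\ge1/2$.

On the first half of a cell, $I_t$ is independent of $\sigma_{il}$. So the average of $2R(x,y)$ in (9) is at least $\sum_im(b-z_i)\theta_i\ge nmb/4$. Some realization therefore has

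$$R(x,y)\ge\frac{nmb}8=\frac{u\sqrt n}{20}\ge\frac u{64}\sqrt{\log(u/R_0)}.\qquad∎$$

### A.8 Proof of Proposition 10

Use the encoding of A.6 with $m=1$, $\chi(1)=1$ and $\chi(2)=-1$. For a cumulative strategy, $\mathbb E\chi(I_t)=\psi(S_t)$, where $S_t=\sum_{s<t}\tilde x_s$ and $\psi:\mathbb R\to[-1,1]$. Let $L$ be a power of two with $T^{2/3}/16\le L\le T^{2/3}/8$.

Suppose that $\psi<1/2$ on $\{0,\dots,L-1\}$. Take $\tilde x_t=\tilde y_t=\mathbf 1\{t<L\}$. Then $U=0$ and $R\ge L/4\ge T^{2/3}/64$. The case in which $\psi>-1/2$ on $\{-L+1,\dots,0\}$ is symmetric.

Otherwise, there are integers $-L<s_-\le0\le s_+<L$ with $\psi(s_+)-\psi(s_-)\ge1$. We build a sequence of period $8L$. In its first $4L$ rounds, $S_t$ goes from 0 to $s_+$ by unit steps, rests there for $L$ rounds, returns by unit steps, and waits at 0. In the next $4L$ rounds it does the same with $s_-$. Let $\tilde y_t=-L^{-1/2}$ during the rest at $s_+$, let $\tilde y_t=L^{-1/2}$ during the rest at $s_-$, and let $\tilde y_t=\tilde x_t$ otherwise.

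Over one period, the sum $\sum\psi(S_t)\tilde x_t$ telescopes to $\psi(s_-)-\psi(s_+)<0$. The two rests contribute at most $-\sqrt L$ to $\sum\psi(S_t)\tilde y_t$. By (9), $R\ge T/(16\sqrt L)\ge T^{2/3}/64$.

The error sums to zero over each period. Hence $U\le\sum_{j:\,2^j\le4L}\frac12\sqrt{2^jT/L}\le4\sqrt T$. ∎

### A.9 Proof of Theorem 12

**Upper bound.** Condition on $X$, and apply Theorem 5 with $x_t=X_t$ and $y_t=X_{t+\lambda}$. We have $R_{\tau,\lambda}\le\mathbb ER(x,y)$, and $\xi_t=X_{t+\tau+\lambda}-X_t$ for $t<T-\tau$.

Let $B\in\mathcal D_j$. After cancelling common terms, $\xi(B)$ is a difference of at most two sums $\sum_{t\in W}(X_t-\mu)$, over intervals $W$ of length at most $\min(2^j,h)$. By (2), $\mathbb EV_j^2\le CTM(h)^2\log K$ for every $j$. Thus

$$\mathbb EU(\xi)\le C\sqrt T\,M(h)\log K\log T.$$

Since $V_j\le\sqrt{2^jT}$, we always have $U(\xi)\le4T$. The logarithm in Theorem 5 is therefore at most $C\log T$, and the bound follows.

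**Lower bound.** It suffices to obtain each of the three terms separately. The term $c\sqrt{KT}$ is the i.i.d. bound quoted in A.6. For the term $\tau$, consider the constant processes $X_t=e_1$ and $X_t=e_2$. The first $\tau$ decisions are made without any observation, so one of the two causes regret at least $\tau/2$.

For the last term, put $a=h^{-\alpha}/2$ and $\theta=\frac15\sqrt{h/T}$. Let $\Theta$ be uniform on $\{0,\dots,h-1\}$. Under $\mathbb P_\pm$, let $(\epsilon_i)_{i\in\mathbb Z}$ be i.i.d. signs with mean $\pm\theta$, independent of $\Theta$. Set

$$X_t^1=\tfrac12+a\,\epsilon_{\lfloor(t+\Theta)/h\rfloor},\qquad X_t^k=\tfrac12\quad(k\ge2).$$

This process is stationary. At lags $s\ge h$, its conditional mean given the past equals its mean. At lags $s<h$, the two differ by at most $2a\le s^{-\alpha}$. So the process is $\Phi$-mixing.

The decision $I_t$ uses observations only up to time $t-\tau-1$, which is at least $h$ rounds before $t+\lambda$. Hence $\mathbb EX_{t+\lambda}^{I_t}=\mathbb E\mu_{I_t}$. The regrets under $\mathbb P_+$ and $\mathbb P_-$ therefore add up to

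$$a\theta\sum_t\big(\mathbb P_+(I_t\ne1)+\mathbb P_-(I_t=1)\big).$$

Given $\Theta$, the observations involve at most $3T/h$ signs. Each contributes at most $3\theta^2$ to the Kullback–Leibler divergence, so the total is at most $9/25$. By Pinsker's inequality, each summand above is at least $1/2$. One of the two regrets is thus at least $a\theta T/4=\sqrt T\,h^{1/2-\alpha}/40$. ∎
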